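# BEYOND PERMUTATIONS AND RESCALINGS: CANONICAL LINEAR PROGRAMS THAT RESPECT FRACTIONAL ISOMORPHISMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every linear program (LP) is known to have a canonical form that is invariant under positive rescalings and equivariant under permutations. Permutations are only the integral points of a larger family of relabelings, the fractional isomorphisms, which govern both message passing and LP folding. We prove that every LP has a canonical form that is equivariant under all sign-preserving fractional isomorphisms. It is also invariant under a larger group, which adds shifts of the variables and of the objective. The result is sharp: the sign condition cannot be dropped, and no further row operation or reflection can be added to the group. For rescalings alone, we compute such a form exactly in a linear total number of arithmetic operations, unless the LP contains an isolated homogeneous block. On regular LPs we remove the sign condition and obtain a real-analytic canonical form. The main tool is a center of an exponential sum that commutes with folding. It also canonicalizes mixed-integer polynomial programs.

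## 1 INTRODUCTION

A learned LP solver should not depend on the order of the constraints or on the units of the variables. Graph neural networks (GNNs) meet the first requirement by design (Gasse et al., 2019; Chen et al., 2023). Anonymous (2026, Theorems 5.3 and D.6) showed that preprocessing can always meet the second: one can select a single representative of each rescaling orbit in a way that commutes with permutations.

However, both LPs and GNNs have more symmetry than this theorem preserves. Consider the two LPs with $b=c=(1,1)^\top$, $x\ge0$, and
$$A=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad A'=\begin{pmatrix}2&0\\0&2\end{pmatrix}.\tag{1}$$
No permutation relates them, but a doubly stochastic relabeling does. They fold to the same one-variable LP, and the GNN of Chen et al. (2023) treats them alike. The canonicalization of Anonymous (2026) destroys this relation (Appendix B). It is also not invariant under a change of origin of a variable, and it is computed only approximately, by iteration. We therefore ask: *How much symmetry can one canonical representative respect, and how cheaply can it be found?*

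The existing proof averages over a finite group of permutations. Doubly stochastic relabelings do not form a group, do not preserve the support, and in general do not map rescaling orbits to rescaling orbits. We replace averaging by a construction in convex geometry, with the following contributions:

▷ We construct, for every LP, a canonical form that is invariant under rescalings and shifts and equivariant under all sign-preserving fractional isomorphisms (Theorem 5.1). We prove matching obstructions (Theorem 4.1).

▷ We remove the sign condition on regular LPs (Theorem 5.2), and extend rescaling canonicalization to mixed-integer polynomial programs (Theorem 5.3).

▷ We give an exact linear-time algorithm for rescalings (Theorem 6.2). We show that the canonical forms expose all hidden sign-equitable partitions at once and retain universality (Section 7).

## 2 RELATED WORK

**Learning to optimize.** The closest work is Anonymous (2026), from which we take the setting, the anchored support graph and the output mask. Bouaneni et al. (2026) classify affine reformulations of mixed-integer programs and train for approximate equivariance to them.

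**Fractional isomorphisms and folding.** The link between color refinement and doubly stochastic matrices goes back to Tinhofer (1986) and Ramana et al. (1994). Mladenov et al. (2012) and Grohe et al. (2014) use it to shrink an LP in a given formulation. Van der Hulst (2026) optimizes the reduction over sign changes, after moving the origin to the midpoint of the bounds. Luttermann et al. (2024) compress factor graphs whose factors agree up to scalars. We optimize over row scalings, column scalings and shifts jointly.

**Matrix scaling.** Our energy is the classical potential for scaling to prescribed marginals (see Idel, 2016). The new ingredient is the choice of marginals. Uniform marginals can be unattainable, as for $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. Unit-product scaling always exists and commutes with permutations (Rothblum & Zenios, 1992; Nguyen & Uhlmann, 2020), but it gives the matrices in (1) different row sums. Spanning-forest normal forms (Engel & Schneider, 1982) are fast but depend on the forest. Our use of minimum-norm points follows the idea behind the optimal destabilizing direction of Kempf (1978).

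## 3 PRELIMINARIES

Let $\mathbb P_{m,n,k}$ be the space of LPs
$$\min_{x\in\mathbb R^n} c^\top x\quad\text{s.t.}\quad Ax\le b,\quad Cx=d,\quad l\le x\le u$$
with $m$ inequalities and $k$ equalities, where $l_j=-\infty$ and $u_j=+\infty$ are allowed. Stack the constraints as $(\bar A,\bar b)$ and write $X=(c,\bar A,\bar b,l,u)$. A variable is *free* if both its bounds are infinite. The *nodes* are the objective, the rows and the variables. The *node data* are $\bar b_i$ for a row and $(c_j,l_j,u_j)$ for a variable.

**Reformulations.** The group $\mathcal K=S_m\times S_k\times S_n$ permutes rows and variables. We use four other groups.

- The rescalings $\mathcal N$ map $X$ to $(\alpha Bc,\,M\bar AB,\,M\bar b,\,B^{-1}l,\,B^{-1}u)$, where $\alpha>0$ and $M,B$ are positive diagonal. We write $\varphi(z)$ for the rescaling whose objective, row and variable factors have logarithms $z=(a,r,\eta)$.
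- The group $\mathcal U$ is generated by $\mathcal N$ and the *shifts* $X\mapsto(c-C^\top y,\,\bar A,\,\bar b-\bar At,\,l-t,\,u-t)$, where $t\in\mathbb R^n$ and $y\in\mathbb R^k$.
- The group $\mathcal U^+$ also allows adding multiples of equality rows to inequality rows.
- The group $\mathcal G$ allows shifts, every invertible diagonal $B$, and every $M=\left(\begin{smallmatrix}R&\Lambda\\0&G\end{smallmatrix}\right)$ with $R$ positive diagonal and $G\in GL_k$. The bounds of variable $j$ are exchanged when $B_{jj}<0$.

Thus $\mathcal N\le\mathcal U\le\mathcal U^+\le\mathcal G$. The shifts form a normal subgroup of $\mathcal G$. For $h\in\mathcal U$, let $\rho(h)$ be the change of variables that carries solutions of $X$ to solutions of $hX$.

**Definition 3.1.** *A* fractional isomorphism *from $X$ to $X'$ is a pair of doubly stochastic matrices $S=\operatorname{diag}(S_\le,S_=)$ and $T$ such that*
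$$S\bar A=\bar A'T,\qquad S^\top\bar A'=\bar AT^\top,\tag{2}$$
*and every positive entry of $S$ or $T$ joins two nodes with equal node data. It is* sign-preserving *if (2) also holds for the entrywise absolute values $|\bar A|,|\bar A'|$.*

The matrix equations are standard (Grohe et al., 2014). The sign condition says that they hold separately for the positive and the negative coefficients. It is automatic when each row has coefficients of one sign, as in packing and covering LPs (Appendix A).

**Definition 3.2.** *An $H$-canonicalization is a map $\mathcal C$ with $\mathcal C(X)\in H\cdot X$ and $\mathcal C(hX)=\mathcal C(X)$ for all $h\in H$. It* respects *a fractional isomorphism from $X$ to $X'$ if the same pair is one from $\mathcal C(X)$ to $\mathcal C(X')$. It is* fractionally equivariant *if it respects all sign-preserving fractional isomorphisms and keeps them sign-preserving.*

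Taking $S,T$ to be permutation matrices shows that fractional equivariance implies $\mathcal C(\kappa X)=\kappa\,\mathcal C(X)$ for all $\kappa\in\mathcal K$.

**Partitions.** A *partition* $\pi$ of the nodes always separates the objective, the inequalities, the equalities and the variables. A vector is *$\pi$-constant* if it is constant on each class. Let $E$ average over classes, with row block $E_r$ and variable block $E_c$. We call $\pi$ *equitable* for $X$ if $(E_r,E_c)$ is a fractional isomorphism from $X$ to itself. Equivalently, the node data are $\pi$-constant, and each block of $\bar A$ has constant row sums and constant column sums. We call $\pi$ *sign-equitable* if this also holds for $|\bar A|$. An equitable partition *folds* $X$ into an equivalent LP with one row or variable per class (Grohe et al., 2014).

Table 1: Single-valued canonicalizations of LPs.

| Result | Instances | Invariant under | Relabelings respected | Further property |
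|---|---|---|---|---|
| Anonymous (2026) | all | $\mathcal N$ | permutations | linear cost per iteration |
| Theorem 5.1 | all | $\mathcal U$ | sign-preserving fractional | group is maximal in $\mathcal G$ |
| Theorem 6.2 | all | $\mathcal N$ | sign-preserving fractional | exact, linear total cost* |
| Theorem 5.2 | regular | $\mathcal U^+$ | all fractional | real analytic |

\*For LPs without null components; see Section 6.

## 4 HOW MUCH SYMMETRY CAN ONE REPRESENTATIVE RESPECT?

One might hope to respect every fractional isomorphism and to be invariant under all of $\mathcal G$. Each demand fails separately.

**Theorem 4.1.** *Let $m\ge8$ and $n\ge4$.*

(i) *If $\mathcal N\le H\le\mathcal G$, no $H$-canonicalization of $\mathbb P_{m,n,k}$ respects all fractional isomorphisms.*

(ii) *If $\mathcal U\le H\le\mathcal G$ and $H\ne\mathcal U$, no $H$-canonicalization of $\mathbb P_{m,n,k}$ is fractionally equivariant.*

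The cause of (i) is cancellation. A block with zero sums says nothing about the scale of its rows, so two partitions can demand incompatible scales. The proof is in Appendix B.

## 5 CANONICALIZATION: ONE REPRESENTATIVE FOR ALL FOLDINGS

Our main theorem reaches the limits set by Theorem 4.1.

**Theorem 5.1.** *For all $m,n,k$, the space $\mathbb P_{m,n,k}$ has a Borel measurable, fractionally equivariant $\mathcal U$-canonicalization. It also commutes with negating variables and negating equality rows.*

No feasibility, rank or support assumption is made. Cancellation becomes harmless under assumptions familiar from interior-point methods. Call an LP *regular* if:

- it has no free variable, and its feasible region is bounded;
- some feasible point satisfies all inequality rows and finite bounds strictly;
- the rows of $C$, together with $c^\top$, are linearly independent.

**Theorem 5.2.** *The set of regular LPs is invariant under $\mathcal U^+$ and $\mathcal K$, and is open once the positions of the infinite bounds are fixed. It has a $\mathcal U^+$-canonicalization that respects every fractional isomorphism between regular LPs and is real analytic in the finite coefficients.*

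Analyticity holds even where coefficients vanish or change sign. Anonymous (2026) obtains smoothness for each fixed sign pattern and shows that continuity on all LPs is impossible.

Linearity is not needed for rescalings. A *mixed-integer polynomial program* minimizes a polynomial $f_0$ subject to polynomial constraints $f_i\le0$ or $f_i=0$, bounds, and integrality of some variables. A rescaling replaces $f_i(x)$ by $s_if_i(Bx)$ with $s_i>0$ and multiplies the bounds by $B^{-1}$, where $B_{jj}=1$ for integer variables. Split $f_i=f_i^+-f_i^-$ by the signs of its coefficients, and put $L^\pm(\lambda,x)=\sum_{i\ge0}\lambda_if_i^\pm(x)$. Call $\pi$ sign-equitable if bounds and integrality are $\pi$-constant and both gradients $\nabla L^\pm$ map $\pi$-constant vectors to $\pi$-constant vectors. For LPs this agrees with Section 3.

**Theorem 5.3.** *Mixed-integer polynomial programs have a permutation-equivariant rescaling canonicalization $\mathcal C$ such that every partition that is sign-equitable for some rescaling of $X$ is sign-equitable for $\mathcal C(X)$.*

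Theorems 5.1 and 5.3 are proved in Appendix C, and Theorem 5.2 in Appendix E.

## 6 CONSTRUCTING THE REPRESENTATIVE: ENERGY AND ALGORITHM

The sum of the absolute values of the finite coefficients of $\varphi(z)X$ is an *exponential sum*
$$F(z)=\sum_{w\in\Omega}a_we^{\langle w,z\rangle},\qquad a_w>0,$$
with a finite set of weights $\Omega\subset\mathbb R^D$. Put $W_F=\operatorname{span}\Omega$ and $\Sigma=\operatorname{cone}\Omega$. We seek a target marginal that is attainable and is unchanged by folding.

**The target.** Start from $\theta=0$. While $\theta$ is not in the relative interior of $\Sigma$, do the following.

1. Let $\Gamma$ be the smallest face of $\Sigma$ containing $\theta$.
2. Let $v$ be the point of least norm in $\operatorname{conv}(\Omega\setminus\Gamma)+\operatorname{span}\Gamma$.
3. Take the largest $t\in[0,1]$ with $\theta+tv\in\Sigma$, and replace $\theta$ by $\theta+tv/2$.

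Call the result $\theta(\Omega)$, and define the *center*
$$\zeta(F)=\operatorname*{arg\,min}_{z\in W_F}\ \big[F(z)-\langle\theta(\Omega),z\rangle\big].\tag{3}$$

**Theorem 6.1.** *The procedure stops within $D$ rounds, and (3) has a unique minimizer, which is continuous in $(a_w)$ for fixed $\Omega$. Moreover:*

(a) *$\zeta(F\circ O^{-1})=O\zeta(F)$ for every orthogonal map $O$.*

(b) *$\zeta(F(\cdot+z))+z-\zeta(F)$ is orthogonal to $W_F$ for every $z$.*

(c) *Let $E$ be an orthogonal projection with $\nabla F(\operatorname{im}E)\subseteq\operatorname{im}E$. Then $EW_F\subseteq W_F$ and $\zeta(F)=\zeta(F\circ E)\in\operatorname{im}E$.*

Part (c) replaces group averaging. The center lies in every linear subspace preserved by the gradient, and it is determined by the restriction of $F$ to any one of them. The canonicalization of Theorem 5.1 applies (3) to the matrix, fixes the shifts by least squares, and then applies (3) to the node data.

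**Computational cost.** For rescalings alone, minimization is usually unnecessary. The *support graph* joins row $i$ to variable $j$ with weight $|\bar A_{ij}|$, and the objective to variable $j$ with weight $|c_j|$, whenever these are nonzero. Denote the weights by $\omega_{vw}$. An *anchor* is a row with $\bar b_i\ne0$ or a variable with $\beta_j>0$, where $\beta_j$ is the sum of the absolute values of its finite bounds. A *null component* is a component that has an edge but contains neither an anchor nor the objective. Assign a scale factor $s_v$ to each node as follows.

1. Layer $0$ consists of the anchors, with $s_i=1/|\bar b_i|$ and $s_j=\beta_j$. If the objective is not connected to an anchor, add it with factor $1$.
2. Layer $q$ consists of the nodes at distance $q$ from layer $0$. For these, set
$$s_v=\Big(\sum_{w\in\text{layer }q-1}\omega_{vw}s_w\Big)^{-1}.\tag{4}$$
3. On the remaining nodes use $s=\exp\zeta(F_0)$, where $F_0(z)=\sum|\bar A_{ij}|e^{r_i+\eta_j}$ runs over the edges of null components.

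**Theorem 6.2.** *This rule defines a Borel measurable, fractionally equivariant $\mathcal N$-canonicalization of $\mathbb P_{m,n,k}$. On an LP with $N_{\rm coef}$ finite nonzero coefficients and no null component, it is computed exactly in $O(N_{\rm coef}+m+n+k)$ arithmetic operations.*

The exception is unavoidable: on some integer LPs with a null component, every permutation-equivariant $\mathcal N$-canonical form has irrational entries. It is also benign, since the variables of a null component have no cost and can be set to zero. See Appendix D.

## 7 CANONICALIZATION EXPOSES FOLDINGS AND RETAINS EXPRESSIVE POWER

**Corollary 7.1.** *Let $\mathcal C$ be the $H$-canonicalization of Theorem 5.1 or 6.2.*

(i) *Every partition that is sign-equitable for some member of $H\cdot X$ is sign-equitable for $\mathcal C(X)$.*

(ii) *Some members of $H\cdot X$ and $H\cdot X'$ are related by a sign-preserving fractional isomorphism if and only if $\mathcal C(X)$ and $\mathcal C(X')$ are.*

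*For the canonicalization of Theorem 5.2, both statements hold on regular LPs with the sign conditions deleted.*

*Proof.* A relabeling from $hX$ to $h'X'$ passes to $\mathcal C(hX)=\mathcal C(X)$ and $\mathcal C(h'X')=\mathcal C(X')$. Conversely, the canonical forms lie in the two orbits. For (i), use $(E_r,E_c)$. □

Hence one run of color refinement on $\mathcal C(X)$, with edge weights $(\bar A_{ij},|\bar A_{ij}|)$, finds the coarsest sign-equitable partition over the entire orbit.

We now turn to prediction. Write $Y=\mathcal C(X)=h_XX$, where $h_X$ is the element that the construction produces. Let $P_Y$ be the mask of Anonymous (2026), which zeroes the variables not connected to an anchor. An *LP-GNN* $f$ (Chen et al., 2023) encodes the node data, passes messages of the form $\sum_j\bar A_{ij}g(\xi_j)$ and $\sum_i\bar A_{ij}g(\xi_i)$ between node states $\xi$, and uses a shared readout with sum pooling. Define
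$$\widehat f(X)=\rho(h_X)^{-1}\big(P_Yf(Y)\big).$$
Let $\Psi(Y)$ be the optimal solution of least norm, so that $x^\star(X)=\rho(h_X)^{-1}\Psi(Y)$ is optimal for $X$.

**Theorem 7.2.** *Let $\mathcal C$ be the $H$-canonicalization of Theorem 5.1 or 6.2.*

(i) *$\widehat f(X')=T\widehat f(X)$ for every sign-preserving fractional isomorphism $(S,T)$ from $X$ to $X'$.*

(ii) *$\widehat f(hX)=\rho(h)\widehat f(X)$ for all $h\in H$. For $H=\mathcal U$ we assume here that the free columns of $\bar A$ are linearly independent.*

(iii) *Let $\mathcal P$ be a Borel probability measure concentrated on LPs that have an optimal solution. For all $\varepsilon,\delta>0$, some LP-GNN $f$ satisfies $\mathcal P[\|\widehat f(X)-x^\star(X)\|>\delta]<\varepsilon$.*

The assumption in (ii) is necessary. Without it a nonzero variable shift fixes $X$, so no single predicted point is equivariant. The proof is in Appendix F.

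## 8 CONCLUSION

A single representative can be invariant under all rescalings and shifts of an LP while respecting every sign-preserving fractional isomorphism. No larger subgroup of $\mathcal G$ allows this. For rescalings, such a representative usually comes from one breadth-first search.

These results are theoretical, and their effect on trained models remains to be measured. Theorem 6.2 counts arithmetic operations rather than bits, and does not bound the range of the canonical coefficients. Theorem 5.2 requires an analytic center, which can cost as much as an interior-point solve. We leave open whether a cheaper continuous construction exists.

## A FRACTIONAL ISOMORPHISMS AND PARTITIONS

Call $X,X'$ *weak $\pi$-twins* if they have the same $\pi$-constant node data and
$$E_r\bar A=\bar AE_c=\bar A'E_c=E_r\bar A'.\tag{5}$$
Call them *$\pi$-twins* if (5) also holds for $|\bar A|,|\bar A'|$. The next lemma is a version of the standard correspondence (Grohe et al., 2014).

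**Lemma A.1.** *Let $(S,T)$ be a fractional isomorphism from $X$ to $X'$. After permuting $X'$, and $S,T$ with it, there is a partition $\pi$ for which $S,T$ are block diagonal and $X,X'$ are weak $\pi$-twins. They are $\pi$-twins if $(S,T)$ is sign-preserving.*

*Proof.* Each component of the bipartite support graph of $S$ or $T$ has equally many nodes from $X$ and from $X'$, by double stochasticity. All its nodes have equal data. Permute $X'$ so that the two sides of each component coincide, and take these sets as the classes.

By (2), $S^\top S\bar A=\bar AT^\top T$, and so $(S^\top S)^q\bar A=\bar A(T^\top T)^q$ for all $q$. Each diagonal block of $S^\top S$ and $T^\top T$ is stochastic, irreducible, symmetric and positive semidefinite. The powers therefore converge to $E_r$ and $E_c$, which gives $E_r\bar A=\bar AE_c$. The same argument with $SS^\top$ and $TT^\top$ applies to $\bar A'$. Finally,
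$$E_r\bar A'E_c=E_r\bar A'TE_c=E_rS\bar AE_c=E_r\bar AE_c.$$
In the sign-preserving case, repeat this with absolute values. □

In particular, rows in one class have equal sums. If each row has a single sign, then $|\bar A|$ and $|\bar A'|$ arise from $\bar A$ and $\bar A'$ by the same $\pi$-constant row signs. These commute with $S$, so $(S,T)$ is sign-preserving.

An element of $\mathcal U$ is *$\pi$-constant* if its scale factors and shift vectors are. These elements form a subgroup. Call a rule $X\mapsto h_X\in\mathcal U$ *symmetric* if:

- $h_{\kappa X}=\kappa h_X\kappa^{-1}$ for all $\kappa\in\mathcal K$;
- whenever $X,X'$ are $\pi$-twins, $h_X=h_{X'}$ and this element is $\pi$-constant.

**Lemma A.2.** *A $\pi$-constant element maps (weak) $\pi$-twins to (weak) $\pi$-twins, and preserves every block-diagonal (sign-preserving) fractional isomorphism between them. Consequently, applying symmetric rules in succession gives a symmetric rule, and $X\mapsto h_XX$ is fractionally equivariant for every symmetric rule.*

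*Proof.* Diagonal $\pi$-constant matrices commute with $E_r,E_c,S,T$, which settles rescalings. A shift leaves the matrices unchanged. For $\pi$-constant $t$ and $y$, (5) shows that $\bar At=\bar A't$ and $C^\top y=C'^\top y$ are $\pi$-constant. The node data therefore stay equal and $\pi$-constant. The consequences follow from the definition and Lemma A.1. □

We also need a fact about pseudoinverses. If orthogonal projections $E_1,E_2$ satisfy $E_1N=NE_2$, then $N$ is the orthogonal direct sum of $NE_2$ and $N(I-E_2)$. Hence
$$N^\dagger E_1=(NE_2)^\dagger=E_2N^\dagger.\tag{6}$$

## B THE OBSTRUCTIONS

**The example (1).** The pair $S=T=\frac12\mathbf 1\mathbf 1^\top$ is a sign-preserving fractional isomorphism between the two LPs. Consider the energy of Anonymous (2026, Section 6), with parameters $\lambda_A,\mu_A>0$. By permutation symmetry, the nonzero entries of each canonical matrix have a common value, say $e^y$ and $e^{y'}$. The vectors $b,c$ can be normalized independently of these values. The optimality conditions are
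$$\lambda_A(2e^{2y}-1)+\mu_Ay=0,\qquad \lambda_A(e^{2y'}-1)+\mu_Ay'=0.$$
Thus $y'=0$. Respecting $(S,T)$ requires equal row sums, that is, $2e^y=1$. This makes the first left side negative.

In the proofs below, all variables are free and all unspecified coefficients are zero.

**Proof of Theorem 4.1(i).** Let $X$ have the eight inequalities
$$\sigma(x_1-x_2)+\sigma' q\,(x_3-x_4)\le0,\qquad \sigma,\sigma'\in\{\pm1\},\quad q\in\{1,2\}.\tag{7}$$
Let $\pi_1$ group these rows by $\sigma$ and merge $x_3$ with $x_4$. Let $\pi_2$ group them by $\sigma'$ and merge $x_1$ with $x_2$. All other classes are singletons. Then $\pi_1$ is equitable for $X$, and $\pi_2$ is equitable after each row is divided by its $q$. A canonicalization respecting all fractional isomorphisms would make both equitable for $\mathcal C(X)$.

In the first four columns, the two rows of $\mathcal C(X)$ with $\sigma=\sigma'=1$ have the form
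$$\big(s_q(1,-1,q,-q)+\lambda_q(1,1,1,1)\big)B,\qquad s_q>0,\tag{8}$$
with $B$ invertible and diagonal. Here $\lambda_q=0$, but we allow any values for later use. By $\pi_1$, the two rows agree in columns 1 and 2, so $s_1=s_2$. By $\pi_2$, they agree in columns 3 and 4, so $s_1=2s_2$. This is a contradiction. □

**Proof of Theorem 4.1(ii).** Suppose that $\mathcal C$ exists. It is permutation equivariant, so it is also invariant under $\kappa H\kappa^{-1}$ for every $\kappa\in\mathcal K$. Moreover, if $\kappa X=hX$ and $\mathcal C$ is invariant under $h$, then $\kappa$ fixes $\mathcal C(X)$. Since $H$ contains the shifts, it contains the linear part $(\alpha,M,B)$ of each of its elements.

*Case 1: some element has $B_{jj}<0$.* Take the two inequalities $x_j\le0$ and $-x_j\le0$. Up to a rescaling, the linear part of this element acts on the LP by swapping the two rows. Hence these rows are identical in $\mathcal C(X)$. But their coefficients of $x_j$ have opposite signs throughout $\mathcal G\cdot X$.

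From now on every $B$ is positive. The matrices $M$ that occur form a group $\mathcal M$ strictly larger than the group $\mathcal D$ of positive diagonal matrices. Each occurs with $\alpha=1$ and $B=I$.

*Case 2: every $M\in\mathcal M$ is monomial*, meaning that it has one nonzero entry in each row and column. Then $\mathcal M$ contains $\operatorname{diag}(I,P\Delta)\ne I$, with $P$ a permutation matrix and $\Delta$ a diagonal sign matrix. Let equality row $i$ be $(1,\Delta_{ii},i,i\Delta_{ii},0,\dots,0)$. The variable permutation $\tau=(1\,2)(3\,4)$ multiplies this row by $\Delta_{ii}$. Hence $(P,\tau)$ fixes $\mathcal C(X)$.

The equality rows of $\mathcal C(X)$ are nonzero multiples of those of $CB$, in some order. The quantity $|y_3y_4/(y_1y_2)|$ takes distinct values on these rows $y$ and is unchanged by $\tau$. So $P=I$. Every row then has $y_1=y_2$, which forces $\Delta=I$, a contradiction.

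*Case 3: some $M\in\mathcal M$ is not monomial.* The subgroup generated by $\mathcal D$ and $M\mathcal DM^{-1}$ is path-connected. A path-connected subgroup of a Lie group is an immersed Lie subgroup (Yamabe, 1950). Its Lie algebra contains all diagonal matrices and, since $M$ is not monomial, a nondiagonal one. Brackets with diagonal matrices act on the off-diagonal matrix units with distinct nonzero weights, so the Lie algebra contains such a unit $e_{pp'}$. Thus $I+se_{pp'}\in\mathcal M$ for all real $s$. The block form of $\mathcal M$ forces $p'$ to be an equality row.

Suppose $p$ is an equality row. Conjugating by $\mathcal K$ shows that $\mathcal C$ is invariant under all additions among equality rows. It is therefore invariant under $SL_k$, which contains $\operatorname{diag}(-1,-1,1,\dots,1)$. Let the only nonzero row be the first equality, $x_1-x_2=0$. Swapping $x_1$ and $x_2$ must then fix $\mathcal C(X)$. But $\mathcal C(X)$ has a row whose first two entries have opposite signs.

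Suppose $p$ is an inequality row. Then $\mathcal C$ is invariant under adding any multiples of equalities to inequalities. Append $x_1+x_2+x_3+x_4=0$ to (7). In each of the two formulations used in part (i), add three times this row to the eight inequalities. The matrices become nonnegative, and $\pi_1$ and $\pi_2$ respectively stay equitable. They are therefore sign-equitable, so both are equitable for $\mathcal C(X)$. This contradicts (8) as before. □

## C EXISTENCE OF THE CANONICAL FORM

### C.1 Proof of Theorem 6.1

*Termination.* Suppose $\Gamma\ne\Sigma$. A linear functional exposing $\Gamma$ vanishes on $\operatorname{span}\Gamma$ and is positive on $\Omega\setminus\Gamma$. Hence $v\notin\operatorname{span}\Gamma$. Write $v=v_1+v_2$ with $v_1\in\Sigma$ and $v_2\in\operatorname{span}\Gamma$. Since $\theta$ lies in the relative interior of $\Gamma$, we have $\theta+\epsilon v_2\in\Gamma$ for small $\epsilon>0$, and so $t>0$. The new point is the midpoint of $\theta$ and $\theta+tv$. Its smallest face contains both, and thus has larger dimension than $\Gamma$.

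*The minimizer.* At termination, $\theta=\sum_w\lambda_ww$ with all $\lambda_w>0$. The energy is then $\sum_w(a_we^{y_w}-\lambda_wy_w)$, where $y_w=\langle w,z\rangle$. This function of $y$ is coercive and has positive definite Hessian, and $z\mapsto y$ is injective on $W_F$. Thus $\zeta(F)$ exists and is the unique solution in $W_F$ of
$$\nabla F(z)=\theta(\Omega).\tag{9}$$
Continuity follows from the implicit function theorem.

*Parts (a) and (b).* Every step commutes with orthogonal maps, which gives (a). Translating $F$ leaves $\Omega$ unchanged, and the solutions of (9) in $\mathbb R^D$ form one coset of $W_F^\perp$. This gives (b).

*Part (c).* Let $V=\operatorname{im}E$ and $\Omega'=E\Omega$, which is the weight set of $F\circ E$. For $z\in V$,
$$0=(I-E)\nabla F(z)=\sum_{w'\in\Omega'}e^{\langle w',z\rangle}\sum_{w\in\Omega:\,Ew=w'}a_w(w-w').$$
Distinct exponentials are linearly independent on $V$, so each inner sum vanishes. In other words,
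$$\text{each }w'\in\Omega'\text{ is a convex combination of its whole fiber, with positive coefficients.}\tag{10}$$
It follows that $EW_F\subseteq W_F$ and
$$\Sigma':=\operatorname{cone}\Omega'=E\Sigma=\Sigma\cap V.$$

We claim that the procedures for $\Omega$ and $\Omega'$ have the same iterates. Suppose both have reached $\theta\in\Sigma'$, with smallest faces $\Gamma\subseteq\Sigma$ and $\Gamma'\subseteq\Sigma'$. A point $w\in\Sigma$ lies in $\Gamma$ exactly when $\theta-\epsilon w\in\Sigma$ for some $\epsilon>0$. We deduce that, for $w\in\Omega$,
$$w\in\Gamma\iff Ew\in\Gamma'.\tag{11}$$
For the forward direction, apply $E$ to $\theta-\epsilon w$. Conversely, let $\theta-\epsilon Ew\in\Sigma'\subseteq\Sigma$. By (10), $Ew-\delta w\in\Sigma$ for some $\delta>0$. Hence $\theta-\epsilon\delta w\in\Sigma$.

By (11), the two procedures stop at the same time. By (10) and (11), $\Gamma'=E\Gamma\subseteq\Gamma$. If the procedures continue, consider the polyhedra
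$$Q=\operatorname{conv}(\Omega\setminus\Gamma)+\operatorname{span}\Gamma,\qquad Q'=\operatorname{conv}(\Omega'\setminus\Gamma')+\operatorname{span}\Gamma'.$$
Again by (10) and (11), $EQ=Q'\subseteq Q$. Let $v$ be the point of least norm in $Q$. Then $Ev\in Q$ and $\|Ev\|\le\|v\|$, so $v=Ev\in Q'$. Hence $v$ is also the point of least norm in $Q'$. The step lengths agree because $\Sigma'=\Sigma\cap V$. This proves the claim, and so $\theta(\Omega)=\theta(\Omega')$.

Finally, $z=\zeta(F\circ E)$ lies in $EW_F\subseteq V\cap W_F$, and
$$\nabla F(z)=E\nabla F(z)=\nabla(F\circ E)(z)=\theta(\Omega')=\theta(\Omega).$$
By (9), $z=\zeta(F)$. □

### C.2 Proof of Theorem 5.1

Let $J$ be the set of free variables. For $j\notin J$, let $o_j$ be the mean of its one or two finite bounds. Call an LP *centered* if
$$o_j=0\ \ (j\notin J),\qquad \bar A_J^\top\bar b=0,\qquad Cc=0.$$
Each shift orbit contains exactly one centered LP. Indeed, the first condition determines $t_j$ for $j\notin J$. The other two select the unique points of least norm in a coset of $\operatorname{im}\bar A_J$ and in a coset of $\operatorname{im}C^\top$.

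**Construction.** Each stage uses the coefficients of its own input.

1. Put $F_1(z)=\sum_{i,j}|\bar A_{ij}|e^{r_i+\eta_j}$ and $X_1=\varphi(\zeta(F_1))X$.
2. Obtain the centered LP $X_2$ from $X_1$ by the shift
$$t_{J^c}=o,\qquad t_J=\bar A_J^\dagger(\bar b-\bar A_{J^c}o),\qquad y=(C^\top)^\dagger c.$$
3. Let $Z=W_{F_1}^\perp$ be the space of logarithmic rescalings that fix $\bar A$, and let $\Pi$ be the orthogonal projection onto $Z$. Put
$$F_2(z)=\sum_j|c_j|e^{a+\eta_j}+\sum_i|\bar b_i|e^{r_i}+\sum_j\beta_je^{-\eta_j},\qquad F_3=F_2\circ\Pi,$$
and set $\mathcal C(X)=\varphi(\zeta(F_3))X_2$.

The weights of $F_3$ lie in $Z$, so $\zeta(F_3)\in Z$. Clearly $\mathcal C(X)\in\mathcal U\cdot X$.

**Invariance.** A rescaling with $M\bar AB=\bar A$ preserves centeredness. It keeps $o_j=0$, and
$$\bar A_J^\top M\bar b=B_J^{-1}\bar A_J^\top\bar b,\qquad C(\alpha Bc)=\alpha M_=^{-1}Cc,$$
where $M_=$ is the equality block of $M$. In particular, $\mathcal C(X)$ is centered.

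Let $\widetilde X\in\mathcal U\cdot X$. Shifts do not affect the matrix, so by Theorem 6.1(b), $\widetilde X_1$ and $X_1$ have the same matrix. Hence $\widetilde X_1$ is a shift of $\varphi(z)X_1$ for some $z\in Z$. The LP $\varphi(z)X_2$ is centered and lies in this shift orbit, so $\widetilde X_2=\varphi(z)X_2$. Therefore $\widetilde F_3=F_3(\cdot+z)$.

By Theorem 6.1(b), the vector $\delta=\zeta(\widetilde F_3)+z-\zeta(F_3)$ is orthogonal to $\Pi w$ for each weight $w$ of $F_2$. Since $\delta\in Z$, it is orthogonal to each such $w$ and to all weights of $F_1$. Thus $\varphi(\delta)$ changes no coefficient, and $\mathcal C(\widetilde X)=\mathcal C(X)$.

**Fractional equivariance.** By Lemma A.2, it suffices to show that each stage is a symmetric rule. Each commutes with permutations, by Theorem 6.1(a) and the formulas above. Let the inputs to a stage be $\pi$-twins, and mark the objects of the second twin by primes.

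In stage 1, equation (5) for absolute values shows that $\nabla F_1$ and $\nabla F_1'$ preserve $\operatorname{im}E$, and that $F_1\circ E=F_1'\circ E$. By Theorem 6.1(c), $\zeta(F_1)=\zeta(F_1')$ is $\pi$-constant.

In stage 2, $J$ is a union of classes. The vectors $o$, $\bar b-\bar A_{J^c}o$ and $c$ are $\pi$-constant and common to the twins. By (5) and (6), so are $t$ and $y$.

In stage 3, the argument for stage 1 gives $EW_{F_1}\subseteq W_{F_1}$. As $E$ is symmetric, it commutes with $\Pi$, and likewise with $\Pi'$. The product $(I-\Pi)E$ is the orthogonal projection onto $EW_{F_1}=W_{F_1\circ E}$, which is the same space for both twins. Hence $\Pi E=\Pi'E$. Also $F_2=F_2'$, and $\nabla F_2$ preserves $\operatorname{im}E$, because the node data are common and $\pi$-constant. It follows that $F_3\circ E=F_3'\circ E$, and that $\nabla F_3=\Pi\circ\nabla F_2\circ\Pi$ and $\nabla F_3'$ preserve $\operatorname{im}E$. Theorem 6.1(c) again gives a common $\pi$-constant center.

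**Remaining properties.** There are finitely many support patterns, and the centers are continuous on each. The pseudoinverse is Borel. So $h_X$ and $\mathcal C(X)$ are Borel in $X$. Negating a variable or an equality row leaves $F_1,F_2$ unchanged, commutes with rescalings, maps shift orbits to shift orbits, and preserves centeredness. It therefore commutes with all three stages. □

### C.3 Proof of Theorem 5.3

Put $F(z)=(L^++L^-)(e^z)+\sum_j\beta_je^{-\eta_j}$, where the exponential is entrywise. Let $\Pi$ zero the coordinates of the integer variables, and define $\mathcal C(X)=\varphi(\zeta(F\circ\Pi))X$. The center lies in $\operatorname{im}\Pi$, so this rescaling is admissible. Theorem 6.1(a) gives permutation equivariance, and Theorem 6.1(b) gives invariance exactly as in stage 3.

By invariance, we may assume that $\pi$ is sign-equitable for $X$ itself. Then $E$ commutes with $\Pi$, and $\nabla F$ preserves $\operatorname{im}E$. By Theorem 6.1(c), the scale factors $s$ are $\pi$-constant. The rescaled polynomials are $\xi\mapsto L^\pm(s\odot\xi)$, where $\odot$ is the entrywise product. Their gradients $s\odot\nabla L^\pm(s\odot\xi)$ still preserve $\pi$-constant vectors, and the bounds remain $\pi$-constant. □

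## D THE LINEAR-TIME CANONICAL FORM

**Proof of Theorem 6.2.** Apply a rescaling with factors $\gamma_v$ to $X$. The layers do not change, and $\omega_{vw}$ becomes $\gamma_v\gamma_w\omega_{vw}$. We check that the output is unchanged on each component.

- On a component with an anchor, $s_v$ becomes $s_v/\gamma_v$. This holds in layer $0$ by definition, and in later layers by induction on (4).
- Suppose the component contains the objective, whose factor is $\gamma_0$, but no anchor. The same induction shows that $s_v$ becomes $s_v/(\gamma_0\gamma_v)$ on variables and $\gamma_0s_v/\gamma_v$ on the other nodes. Every edge has exactly one variable end, so $\gamma_0$ cancels. There is no nonzero right-hand side or finite nonzero bound to change.
- On null components, use Theorem 6.1(b). The remaining isolated nodes carry no finite nonzero coefficient.

This proves invariance. The rule is Borel and commutes with permutations.

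Now let $X,X'$ be $\pi$-twins. For classes $I,I'$ and $v\in I$, the sum $\sum_{w\in I'}\omega_{vw}$ is a number $d_{II'}$ that depends neither on $v$ nor on the twin. The weights are nonnegative, so $v$ has a neighbor in $I'$ exactly when $d_{II'}>0$. The anchors form the same union of classes in both twins. By induction, so do the nodes connected to an anchor, each layer, and the nodes of null components.

Equation (4) now reads $s_I=(\sum_{I'}d_{II'}s_{I'})^{-1}$, with the sum over the classes of the previous layer. The factors are thus common and $\pi$-constant. On null components the same follows from Theorem 6.1(c), as in stage 1. Hence the rule is symmetric, and Lemma A.2 gives fractional equivariance.

Without null components, step 3 assigns only factors $1$. The search, the sums (4) and the final rescaling touch each node and coefficient a bounded number of times. □

**Null components force irrational numbers.** Take $A=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$, $b=c=0$ and free variables. Swapping both rows and both columns agrees with the rescaling $M=\operatorname{diag}(2,1)$, $B=\operatorname{diag}(1,1/2)$. A permutation-equivariant canonical matrix must therefore have the form $\left(\begin{smallmatrix}p&q\\q&p\end{smallmatrix}\right)$. Rescaling preserves $A_{11}A_{22}/(A_{12}A_{21})$, so $p/q=\sqrt2$.

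## E THE ANALYTIC CANONICAL FORM

**Proof of Theorem 5.2.** The regularity conditions are plainly invariant. Linear independence is an open condition. Strict feasibility survives small perturbations because $C$ has full row rank. Boundedness means that the recession cone contains no unit vector, which is an open condition by compactness of the sphere.

**Construction.** Apply four steps in order.

1. Shift the origin to the analytic center $x^\circ$ (Sonnevend, 1986). It maximizes, subject to $Cx=d$, the sum of the logarithms of the slacks of all inequality rows and finite bounds.
2. Now $d=0$ and $b>0$. Rescale so that $b=\mathbf 1$, and so that $l_j=-1$ if $l_j$ is finite and $u_j=1$ otherwise.
3. Multiply equality row $i$ by $\lambda_i$, where $\lambda>0$ minimizes $\frac12\|C^\top\lambda\|^2-\sum_i\log\lambda_i$. This is the scaling of $CC^\top$ due to Marshall & Olkin (1968).
4. Put $Q=I-C^\top(CC^\top)^{-1}C$. Replace $A$ by $AQ$ and $c$ by $Qc/\|Qc\|$.

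Each step lies in $\mathcal U^+$, and $Qc\ne0$ by regularity. The maximizer in step 1 exists by boundedness and strict feasibility. Its objective has negative definite Hessian because every variable has a finite bound. The objective in step 3 has compact sublevel sets and positive definite Hessian. Both optimizers are therefore unique. Since $C$ has full row rank, both optimality systems have nonsingular Jacobians. The analytic implicit function theorem gives analyticity.

**Invariance.** On $\{Cx=d\}$, an element of $\mathcal U^+$ multiplies each slack by a positive constant. It thus carries analytic centers to analytic centers. After steps 1 and 2, two equivalent LPs differ only by scalings of the equalities and the objective, and by additions of equality rows to $A$ and $c$. Replacing $C$ by $RC$, with $R$ positive diagonal, replaces $\lambda$ by $R^{-1}\lambda$. So step 3 makes the equality rows agree, and step 4 removes the remaining differences.

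**Equivariance.** All steps commute with permutations. By Lemma A.1, we may assume that $X,X'$ are weak $\pi$-twins and that $S,T$ are block diagonal.

By (5), replacing a feasible $x$ by $E_cx$ preserves the equalities and averages the slacks within classes. By concavity, this does not decrease the sum of their logarithms. Hence $x^\circ$ is $\pi$-constant, in line with the observation of Mladenov et al. (2012) on barrier methods. On $\pi$-constant vectors the two centering problems coincide, so the twins have the same center.

Step 2 then uses common $\pi$-constant factors. So does step 3: averaging $\lambda$ replaces $C^\top\lambda$ by $E_cC^\top\lambda$ and does not increase the objective, and the two objectives agree on $\pi$-constant vectors. By Lemma A.2, steps 1–3 preserve both $(S,T)$ and the weak twin relation.

For step 4, (2) gives $S_=C=C'T$ and $TC^\top=C'^\top S_=$. Hence $S_=CC^\top=C'C'^\top S_=$, and so $TQ=Q'T$. Therefore
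$$S_\le AQ=A'Q'T,\qquad S_\le^\top A'Q'=AQT^\top.$$
Finally, $Qc=c-C^\dagger Cc$ is $\pi$-constant and common to the twins, by (5) and (6). □

## F EQUIVARIANCE AND UNIVERSALITY OF THE MODEL

**Proof of Theorem 7.2.** Parts (ii) and (iii) adapt the mask and pushforward arguments of Anonymous (2026).

(i) The model is permutation equivariant. By Lemma A.1, we may assume that $X,X'$ are $\pi$-twins and that $T$ is block diagonal. Then $h_X=h_{X'}$ is $\pi$-constant, and the canonical forms $Y,Y'$ are $\pi$-twins. Induction over the layers of $f$, using (5), shows that $f(Y)=f(Y')$ is $\pi$-constant. The masks are equal and $\pi$-constant by Appendix D. Thus $\widehat f(X)=\widehat f(X')$ is $\pi$-constant, and $T$ fixes it.

(ii) The element $g=h_{hX}\,h\,h_X^{-1}$ fixes $Y$. It suffices to show that $\rho(g)$ fixes $\operatorname{im}P_Y$ pointwise. A rescaling that fixes $Y$ has factor $1$ at every anchor, and its factors have product $1$ along every edge. Its factors are therefore $1$ on all anchored components. This settles $H=\mathcal N$.

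For $H=\mathcal U$, write $g$ as a rescaling $\varphi(z)$ followed by a shift $(t,y)$. Then $z\in Z$, so $\varphi(z)Y$ is centered. It lies in the shift orbit of the centered LP $Y$, and hence equals $Y$. The shift must then fix $Y$ too, so $t_{J^c}=0$ and $\bar A_Jt_J=0$. Independence of the free columns gives $t=0$.

(iii) We use the approximation theorem of Chen et al. (2023), in the form stated by Anonymous (2026, Lemma F.2): *for every regular Borel probability measure $\mathcal Q$ concentrated on LPs with finite optimal value, and all $\varepsilon',\delta'>0$, some LP-GNN satisfies $\mathcal Q[\|f(Y)-\Psi(Y)\|>\delta']<\varepsilon'$.*

First, $P_Y\Psi(Y)=\Psi(Y)$. To see this, take the rescaling with factor $2$ on the variables of unanchored components, factor $1/2$ on their other nodes, and factor $1$ elsewhere. It fixes $Y$. Halving the masked coordinates of $\Psi(Y)$ thus preserves optimality, and minimality of the norm forces them to vanish.

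Let $\ell(X)$ be the operator norm of the linear part of $\rho(h_X)^{-1}$. It is finite and Borel, so $\mathcal P[\ell(X)>L]<\varepsilon/2$ for some $L>0$. The law $\mathcal Q$ of $Y$ is a Borel probability measure on a Polish space, and is therefore regular. Apply the approximation theorem with $\varepsilon'=\varepsilon/2$ and $\delta'=\delta/L$. Since
$$\|\widehat f(X)-x^\star(X)\|\le\ell(X)\,\|f(Y)-\Psi(Y)\|,$$
a union bound completes the proof. □
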